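# RANDOMIZED COMPATIBLE ESTIMATES FOR SHIFT: EFFICIENCY WITHOUT SYMMETRY AND ITS SECOND-ORDER COST

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** Consider independent random samples $X=(X_1,\dots,X_m)$ and $Y=(Y_1,\dots,Y_n)$ with

$$P(X_i\le u)=F(u-\zeta),\qquad P(Y_j\le u)=G(u-\zeta-\Delta),\tag{0.1}$$

where $F$ and $G$ are unknown continuous distributions with median zero. Put $N=m+n$ and suppose that $m/N\to\lambda\in(0,1)$. Following Høyland [9], we call this Model I. It becomes Model II if $F=G$, and Model III if $F$ and $G$ are both symmetric.

Høyland compared the estimate $\Delta^{**}=\operatorname{med}(Y_j-X_i)$ of Hodges and Lehmann [8] with the difference $\Delta^*$ of their one-sample estimates. In Model III either one can be the better. In Model II, $\Delta^*$ is never the better, and its efficiency relative to $\bar Y-\bar X$ can be zero.

Yet $\Delta^*$ has an advantage. It is of the form

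$$D=T(Y)-T(X),\qquad T(x_1+a,\dots,x_m+a)=T(x_1,\dots,x_m)+a.\tag{0.2}$$

We call such estimates *compatible*. Applied to several samples, they add up as the shifts do, they produce no cycles, and the comparison of two samples does not involve a third. Lehmann [14], who used the word for additivity alone, and Spjøtvoll [18] made $\Delta^{**}$ additive by giving up the last of these properties.

The same division runs through adaptive estimation, from Stein [19], Beran [2] and Stone [20] to recent work such as [16]. The efficient estimates for Model III are compatible but rely on symmetry. Those for Model II apply one estimated score function to both samples, and are not of the form (0.2).

We show that compatibility requires no loss of asymptotic efficiency if $T$ may depend on $N$ and on a random seed common to all samples. We also find the exact order of the loss that remains.

(a) *One randomized compatible estimate attains the information bound at every $F$ in Model II and at every pair $F,G$ in Model III* (Section 2). For distributions with positive density at the median, this can be achieved with a $T$ that never differs from the sample median by more than $c_NN^{-1/2}$, where $c_N\to\infty$ as slowly as we please. Without randomization, the conclusions hold for each $F,G$ outside a set of values of $N$ of density zero.

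(b) *In Model II, over densities with an exponential moment whose scores have $s$ bounded derivatives, the minimax excess error probability of randomized compatible estimates has exact order*

$$\rho_N=N^{-s/(3s+2)}.\tag{0.3}$$

*Without the restriction (0.2) it has smaller order* (Sections 3 to 5).

Compatibility thus costs about as much as discarding $N^{(2s+2)/(3s+2)}$ observations. Second-order terms for adaptive estimates were studied by Mammen and Park [15] and by Dalalyan, Golubev and Tsybakov [7]. In the white noise analogue of the symmetric problem, [7] obtains the order $N^{-2s/(2s+3)}$, which is the error of estimating the score. The order (0.3) has another source. The efficient influence function is not the derivative of any functional of $F$, so its integral around a closed curve of distributions need not vanish. A compatible estimate has to absorb this integral in its errors.

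The seed is used to make separate samples choose exactly the same score function. This idea is taken from replicable algorithms: we use randomized rounding as in Impagliazzo, Lei, Pitassi and Sorrell [11], and correlated sampling from exponential weights as in Bun et al. [3].

**1. General remarks.**

1.1. *Some definitions.* From now on the statistic in (0.2) is $T=T_N(\cdot\,;\omega)$, where the seed $\omega$ has a known distribution and is independent of the data. We write $Fp=\int p\,dF$, and $F_m$, $G_n$ for the empirical distributions. The standard normal distribution and density are $\Phi$ and $\varphi$.

Define the Fisher information by

$$I_F=-\inf_p F(p^2-2p'),\tag{1.1}$$

the infimum being over continuously differentiable $p$ of compact support. By Huber [10, Theorem 4.2], $I_F$ is finite if and only if $F$ has an absolutely continuous density $f$ with $\psi=-f'/f\in L^2(F)$. In that case

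$$I_F=F\psi^2,\qquad Fp'=F(p\psi),\qquad F(p^2-2p')=F(p-\psi)^2-I_F.\tag{1.2}$$

The use of (1.2) to estimate $\psi$ goes back to Cox [6]. Put $L_F(X)=F_m\psi/I_F$ if $I_F<\infty$, and $L_F=0$ otherwise.

1.2. *Two lemmas on rounding.* For $b\in\{1,\dots,B\}$ and $h>0$ let

$$[u]_h=h\lfloor u/h+b/(B+1)\rfloor .$$

LEMMA 1.1. (i) *$|[u]_h-u|<h$, $[0]_h=0$, and $[u]_h$ takes at most two values as $b$ varies.*

(ii) *Given $u$, every $b$ with at most one exception has the property that $[u']_h=[u]_h$ whenever $|u'-u|<h/(2B+2)$.*

PROOF. Part (i) is clear. The numbers $u/h+b/(B+1)$ are at least $1/(B+1)$ apart modulo 1. Hence at most one is closer than $1/(2B+2)$ to an integer. q.e.d.

The next lemma is known; see [13] and [1].

LEMMA 1.2. *There is a seed which assigns to every probability density $q$ on $\mathbb R^d$ a random point $\mathcal S(q)$ with density $q$, in such a way that $P(\mathcal S(q)\ne\mathcal S(\tilde q))\le\int|q-\tilde q|$.*

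PROOF. Take a Poisson process of points $(p,y,t)$ in $\mathbb R^d\times(0,\infty)^2$ with unit intensity. Among the points with $y\le q(p)$ select the one with smallest $t$, and let $\mathcal S(q)$ be its first coordinate. The two selections agree if the earliest point below $\max(q,\tilde q)$ lies below $\min(q,\tilde q)$. This fails with probability $\int|q-\tilde q|/\int\max(q,\tilde q)$. q.e.d.

**2. Efficiency in Models II and III.**

2.1. *The construction.* Let $A$ be a translation equivariant statistic. Let $\mathfrak F_A$ be the class of $F$ for which $A(X)=a(F)+O_P(m^{-1/2})$, where $a(F)$ is a constant that equals the center when $F$ is symmetric. If $A$ is the root $\hat\theta$ of $\sum\tanh(X_i-\theta)=0$, then $\mathfrak F_A$ contains every distribution. If $A$ is the sample median, it contains every $F$ with a positive derivative at its median.

THEOREM 2.1. *Given $A$ and positive numbers $c_N\to\infty$, there are equivariant statistics $T_N(\cdot\,;b)$, $b=1,\dots,B_N$, with the following properties.*

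(i) *$|T_N-A|\le c_NN^{-1/2}$ for all samples and all $b$.*

(ii) *Let $\omega$ be uniform on $\{1,\dots,B_N\}$, and let $X$ be a sample of size $m$ from $F\in\mathfrak F_A$, with $N/m$ bounded. Then*

$$T_N(X;\omega)=t_N(F,\omega)+L_F(X)+o_P(N^{-1/2}).\tag{2.1}$$

*Here $t_N$ depends neither on the data nor on $m$, and it vanishes if $F$ is symmetric about zero.*

(iii) *For the nonrandom choice $\omega=1+(N\bmod B_N)$, relation (2.1) holds as $N\to\infty$ outside a set of integers of density zero, which depends on $F$.*

PROOF. Choose smooth functions $p_1,p_2,\dots$ of compact support that are dense among the functions in (1.1) for the norm $\sup|p|+\sup|p'|$. Enlarge the list so that the odd part of each $p_j$ is some $p_i$ with $i\le j$. Let $C_k\ge1$ bound $p_1,\dots,p_k$ and their first two derivatives.

Choose $\epsilon=\epsilon_N\le c_NN^{-1/2}$ and integers $k=k_N\to\infty$, both constant on each block $2^j\le N<2^{j+1}$, such that

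$$k^6C_k^2N^{-1/2}\to0,\qquad k^3/(\epsilon N^{1/2})\to0.\tag{2.2}$$

Put $B=k^3$. With $\hat F$ the empirical distribution of the $X_i-\hat\theta$, let $p$ be the first $p_j$, $j\le k$, that minimizes

$$\hat F(p_j^2-2p_j')+jb/k^5.\tag{2.3}$$

Then set

$$J=\max\{1/k,[\hat Fp']_{1/k}\},\qquad U=\hat\theta+\hat Fp/J,\qquad T_N=U+[A-U]_\epsilon .$$

This statistic is equivariant and satisfies (i).

To prove (2.1), translate $F$ so that $F\tanh=0$. A distribution symmetric about zero needs no translation. Now $\hat\theta=O_P(N^{-1/2})$. Let $p^\circ,J^\circ$ be defined like $p,J$ with $F$ in place of $\hat F$, and put

$$u^\circ=Fp^\circ/J^\circ,\qquad t_N=u^\circ+[a(F)-u^\circ]_\epsilon .$$

Call $b$ *bad* in any of three cases:

1. Two of the numbers (2.3), computed with $F$, differ by less than $1/(2k^5)$.
2. It is the exception of Lemma 1.1 for rounding some $Fp_j'$, $j\le k$.
3. It is the exception for rounding some $a(F)-Fp_j/J'$, where $j\le k$ and $J'$ is one of the at most two values of $\max\{1/k,[Fp_j']_{1/k}\}$.

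In the first case each pair of indices excludes at most one $b$. So there are at most $\binom k2+3k\le4k^2$ bad values. The statements below hold uniformly over the other values of $b$.

The differences $(\hat F-F)(p_j^2-2p_j')$ and $(\hat F-F)p_j'$ have maximum over $j\le k$ of order $O_P(kC_k^2N^{-1/2})=o_P(k^{-5})$. Hence $p=p^\circ$ and $J=J^\circ$ with probability tending to one. Taylor's formula then gives

$$U=u^\circ+(F_m-F)p^\circ/J^\circ+\hat\theta\,(1-Fp^{\circ\prime}/J^\circ)+O_P(k^2C_k/N).$$

The penalty in (2.3) is at most $1/k$, so $F(p^{\circ2}-2p^{\circ\prime})\to-I_F$. If $I_F<\infty$, (1.2) shows that $p^\circ\to\psi$ in $L^2(F)$, and that $Fp^{\circ\prime}$ and $J^\circ$ tend to $I_F$. If $I_F=\infty$, then $Fp^{\circ\prime}\to\infty$ and eventually $Fp^{\circ2}\le2Fp^{\circ\prime}$. It follows that $Fp^{\circ\prime}/J^\circ\to1$ and $p^\circ/J^\circ\to0$ in $L^2(F)$. In both cases

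$$U=u^\circ+L_F(X)+o_P(N^{-1/2}).$$

In particular $A-U=a(F)-u^\circ+O_P(N^{-1/2})$. By (2.2) and Lemma 1.1, $[A-U]_\epsilon=[a(F)-u^\circ]_\epsilon$ with probability tending to one. Since $\omega$ is bad with probability at most $4/k$, (2.1) follows.

Suppose $F$ is symmetric about zero and $p_j$ is not odd. Replacing $p_j$ by its odd part leaves $Fp_j'$ unchanged, does not increase $Fp_j^2$, and lowers the penalty. Therefore $p^\circ$ is odd, $u^\circ=a(F)=0$, and $t_N=0$. This proves (ii).

The bad values of $b$ are the same throughout a block. Among any $B$ consecutive $N$ in the block, the choice in (iii) is therefore bad for a fraction at most $4/k$. As $B/N\to0$, (iii) follows. q.e.d.

2.2. *Consequences for shift.*

COROLLARY 2.1. *Let $D=T_N(Y;\omega)-T_N(X;\omega)$ with $\omega$ uniform, and let $F,G\in\mathfrak F_A$. In Model II and in Model III, $N^{1/2}(D-\Delta)$ is asymptotically normal with mean zero and variance*

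$$\frac1{\lambda I_F}+\frac1{(1-\lambda)I_G},\tag{2.4}$$

*where $1/\infty=0$. For $A=\hat\theta$ this holds for all $F,G$ of these models.*

PROOF. Apply (2.1) to $X-\zeta$ and to $Y-\zeta-\Delta$. The terms $t_N$ cancel in Model II and vanish in Model III. q.e.d.

The quantity (2.4) is the information bound for known $F$ and $G$. The same proof applies to every contrast among a fixed number of samples of comparable sizes.

Now take $A$ to be the median and $c_N=o(N^{1/2})$. Whatever the data, $D$ lies within $2c_NN^{-1/2}$ of the difference of the sample medians. It therefore resists gross errors as that difference does, and it is consistent for $\Delta$ in Model I whenever the medians are unique. None of the three estimates in [9] has the latter property.

**3. The cost of compatibility. Model II.**

3.1. *The minimax rate.* Fix an integer $s\ge1$ and numbers $M\ge2$ and $z>0$. Let $\mathfrak F(s,M)$ consist of the distributions with a positive density whose score $\psi$ is $s$ times continuously differentiable, and for which

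$$|\psi^{(j)}|\le M\quad(1\le j\le s),\qquad E\exp(|X_1-EX_1|/M)\le M.$$

From here on, $c$ and $C$ denote positive constants that depend only on $s,M,z,\lambda$ and may change from line to line, and $N$ is large. Write $I=I_F$ and $\tau^2=(1/m+1/n)/I$. The *excess error probability* of an estimate $D$ is

$$\mathcal R_N(D,F)=P(|D-\Delta|>z\tau)-2\Phi(-z).$$

THEOREM 3.1. *Assume Model II, and let $\rho_N$ be given by (0.3). All suprema are over $F\in\mathfrak F(s,M)$.*

(i) *Some randomized compatible estimate has $\sup\mathcal R_N(D,F)\le C\rho_N$.*

(ii) *Every randomized compatible estimate has $\sup\mathcal R_N(D,F)\ge c\rho_N$. This remains true if different equivariant statistics are used for the two samples.*

(iii) *Without the restriction (0.2), some nonrandomized estimate has*

$$\sup\mathcal R_N(D,F)\le C\big(N^{-s/(2s+2)}+N^{-2/5}\big)=o(\rho_N).$$

Parts (i) and (iii) are proved in Section 4, and part (ii) in Section 5.

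3.2. *A reduction.* All estimates considered satisfy $D(X+a,Y+a')=D(X,Y)+a'-a$. We may therefore take $\zeta=\Delta=0$ and locate $F$ as we please. In this section and the next, $F$ has mean zero. The identities $F\psi=0$, $F(x\psi)=1$ and $F\psi'=I$ give

$$|\psi(x)|\le C(1+|x|),\qquad c\le I\le M.$$

With $t_0=N^{-1/2}\log N$, Bernstein's inequality gives $P(|\bar X|>t_0)\le C/N$. Put

$$d_N(D,F)=E\min\{1,N[D-L_F(Y)+L_F(X)]^2\}.$$

We often use the inequality $\min\{1,(x+y)^2\}\le2\min(1,x^2)+2\min(1,y^2)$.

LEMMA 3.1. *For every such estimate, randomized or not, and every $F\in\mathfrak F(s,M)$,*

$$c\,d_N-CN^{-2/5}\le\mathcal R_N\le C\,d_N+CN^{-2/5}.$$

PROOF. The statistic $\tilde L(X)=\bar X+L_F(X-\bar X)$ is equivariant, and

$$\tilde L(X)-L_F(X)=-I^{-1}\int_0^{\bar X}[F_m\psi'(\cdot-t)-F\psi']\,dt.$$

The integrand is an average of bounded variables, and its mean is at most $M\int|f(x+t)-f(x)|\,dx\le C|t|$ in absolute value. For $|t|\le t_0$ its $L^6$ norm is thus at most $Ct_0$. On $\{|\bar X|\le t_0\}$ the integral has $L^6$ norm at most $Ct_0^2$.

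Write $D/\tau=S+W+R$, where

$$S=[L_F(Y)-L_F(X)]/\tau,\qquad W=[D-\tilde L(Y)+\tilde L(X)]/\tau .$$

Markov's inequality gives

$$P(|R|>N^{-2/5})\le CN^{-2/5}.\tag{3.1}$$

We next show that $S$ is nearly normal and nearly independent of $W$, by Stein's method with integration by parts as in [4]. Move every $X_i$ with velocity $-1/(mI\tau)$ and every $Y_j$ with velocity $1/(nI\tau)$. Then $W$ stays fixed, the logarithm of the joint density has derivative $-S$, and $S$ has derivative

$$\Gamma=(F_m\psi'/m+G_n\psi'/n)/(I\tau)^2.$$

Here $E\Gamma=1$ and $\operatorname{Var}\Gamma\le C/N$. Let $Z$ be an independent standard normal variable. The equation

$$\partial_xh-xh=1\{|x+w|>y\}-P(|Z+w|>y)$$

has a bounded solution $h(x,w)$ with $|\partial_xh|\le2$ [5, Lemma 2.4]. Integration by parts along the motion gives $E[Sh(S,W)]=E[\Gamma\,\partial_xh(S,W)]$. Hence

$$|P(|S+W|>y)-P(|Z+W|>y)|\le2E|\Gamma-1|\le CN^{-1/2}.$$

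Taking $y=z\pm N^{-2/5}$ and using (3.1), we find

$$\mathcal R_N=P(|Z+W|>z)-P(|Z|>z)+O(N^{-2/5}).$$

The difference $P(|Z+w|>z)-P(|Z|>z)$ lies between two positive multiples of $\min(1,w^2)$. Also $d_N$ lies between two positive multiples of $E\min\{1,(W+R)^2\}$. A second use of (3.1) completes the proof. q.e.d.

Since $N^{-2/5}=o(\rho_N)$, it suffices to prove Theorem 3.1 with $d_N$ in place of $\mathcal R_N$.

**4. The upper bounds.**

4.1. *Approximation of the score.* Let $N^{1/(6s+4)}\le K\le N^{1/(4s+4)}$, and put

$$\rho=K^{-2s},\qquad\nu=\rho/K,\qquad\ell=\log^2N.$$

Take as simple knots the points $\tan(i/K)$ with $i$ an integer and $|i/K|\le\arctan\ell$. Let $\mathcal H$ be the span of the B-splines of degree $s+2$ on these knots. Its elements are twice continuously differentiable and vanish outside $[-\ell,\ell]$, and its dimension lies between $cK$ and $CK$. The knot spacing near $x$ has order $(1+x^2)/K$. Over such a distance $f$ changes by a bounded factor, because $\ell^3/K\to0$.

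For any distribution $P$ define

$$\Lambda_P(p)=P(p^2-2p')+\nu\int p^2dx,\qquad p\in\mathcal H.$$

For the analysis we give $\mathcal H$ the inner product $\langle p,q\rangle=F(pq)+\nu\int pq$. If $p_0$ minimizes $\Lambda_F$, then

$$\Lambda_F(p)+I=F(p-\psi)^2+\nu\int p^2=\|p-p_0\|^2+\Lambda_F(p_0)+I.$$

There is a local spline approximation operator that reproduces polynomials of the given degree and whose supremum norm is bounded in terms of the degree alone [17, Chapter 6]. With Taylor's formula it yields $p_*\in\mathcal H$ such that $|p_*|\le C\ell$ everywhere and $|p_*-\psi|\le C[(1+x^2)/K]^s$ for $|x|\le\ell/2$. By the exponential moment, $\Lambda_F(p_*)+I\le C\rho$. Consequently

$$F(p_0-\psi)^2+\nu\int p_0^2\le C\rho.\tag{4.1}$$

On a knot interval of length $h$, a polynomial of degree $s+2$ satisfies $\sup|p^{(i)}|^2\le Ch^{-2i-1}\int p^2$. With (4.1) this gives $|p_0|\le CK$ and $|p_0'|\le CK^2$. It also gives, for $p\in\mathcal H$, $i\le2$ and $|t|\le1/K$,

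$$|p^{(i)}(x-t)|\le CK^iw(x)\|p\|,\qquad w(x)^2=\frac{K\,1\{|x|\le\ell+1\}}{(1+x^2)(f(x)+\nu)}.\tag{4.2}$$

Note that $Fw^2\le\pi K$ and $Fw^4\le\pi K^2/\nu=\pi K^{2s+3}$.

4.2. *Sampling errors.* Let $\hat F$ now be the empirical distribution of the $X_i-\bar X$. Write $E'$ for expectation restricted to $\{|\bar X|\le t_0\}$.

LEMMA 4.1. *Let $g$ be a continuously differentiable function with values in a Euclidean space, vanishing outside $[-\ell,\ell]$. Suppose $\|g(x-t)\|+\|g'(x-t)\|/K\le\bar g(x)$ for $|t|\le1/K$. Then*

$$E'\sup_{|t|\le|\bar X|}\|F_mg(\cdot-t)-Fg\|^2\le C\,F\bar g^2/N.$$

PROOF. We have $t_0\le1/K$. For $|t|\le1/K$,

$$\|(F_m-F)g(\cdot-t)\|\le\|(F_m-F)g\|+\int_{-1/K}^{1/K}\|(F_m-F)g'(\cdot-y)\|\,dy.$$

The right side has $L^2$ norm at most $3(F\bar g^2/m)^{1/2}$. Further, $|f(x+t)-f(x)|\le C|t|(1+|x|)f(x)$ on $[-\ell,\ell]$, so that $\|Fg(\cdot-t)-Fg\|\le C|t|(F\bar g^2)^{1/2}$. Finally, $E\bar X^2\le C/N$. q.e.d.

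Define $e(x)\in\mathcal H$ by $\langle e(x),p\rangle=p(x)$, and put

$$Q=(\hat F-F)(e\otimes e),\qquad u=(\hat F-F)(e'-p_0e),\qquad\xi=\sup_{|t|\le|\bar X|}\|F_me'(\cdot-t)-Fe'\|.$$

Let $\|Q\|$ denote the Hilbert–Schmidt norm. Lemma 4.1, with $\bar g=Cw^2$ and with $\bar g=CKw$, gives

$$E'\|Q\|^2\le CK^{2s+3}/N,\qquad E'(\|u\|^2+\xi^2)\le CK^3/N.\tag{4.3}$$

Because $p_0$ minimizes $\Lambda_F$,

$$\Lambda_{\hat F}(p_0+q)-\Lambda_{\hat F}(p_0)=\langle q,(1+Q)q\rangle-2\langle u,q\rangle.\tag{4.4}$$

Both estimates below are built from the statistic $U(X;p,J)=\bar X+\hat Fp/J$. Since $\hat Fp=F_mp-\int_0^{\bar X}F_mp'(\cdot-t)\,dt$, we have

$$U-Fp/J-L_F(X)=\bar X(1-Fp'/J)+(F_m-F)(p/J-\psi/I)+R,\tag{4.5}$$

with $|R|\le|\bar X|\,\xi\,\|p\|/J$. Suppose that

$$\|p-p_0\|^2\le C\rho,\qquad|J-Fp'|\le C\rho^{1/2}.\tag{4.6}$$

Then (4.1) gives $\|p\|\le C$ and $F(p-\psi)^2\le C\rho$, and both $Fp'$ and $J$ equal $I+O(\rho^{1/2})$. If $p$ and $J$ are independent of the data, each term $V$ on the right of (4.5) therefore satisfies

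$$E\min(1,NV^2)\le C\rho.\tag{4.7}$$

For the last term this follows from $Nt_0^2E'\xi^2\le CK^3N^{-1}\log^2N\le C\rho$. Independence is needed only for the middle term.

4.3. *Proof of Theorem 3.1*(i). Take $K=N^{1/(6s+4)}$, so that $\rho=\rho_N$. Let $q_P$ be the density proportional to $\exp\{-\Lambda_P(p)/2\nu\}$ on the space of B-spline coefficients. The seed consists of the process of Lemma 1.2 and an independent variable $\omega_0$, uniform on $(0,1)$. Define

$$\hat p=\mathcal S(q_{\hat F}),\qquad\hat J=\rho^{1/2}\max\{1,\lfloor\rho^{-1/2}\hat F\hat p'+\omega_0\rfloor\},\qquad T(X)=U(X;\hat p,\hat J).$$

This statistic is equivariant. Let $p^\circ,J^\circ$ be obtained from the same seed with $F$ in place of $\hat F$. They do not depend on the data.

The density $q_F$ is normal with mean $p_0$ and covariance $\nu$ times the identity. Thus $\|p^\circ-p_0\|^2/\nu$ is chi-squared with $\dim\mathcal H$ degrees of freedom. It follows that $p^\circ,J^\circ$ satisfy (4.6) except with probability at most $\exp(-cK)$.

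By (4.4), $q_{\hat F}$ is normal with mean $p_0+(1+Q)^{-1}u$ and covariance $\nu(1+Q)^{-1}$. If $\|Q\|\le\frac12$, then

$$2\int q_F\log(q_F/q_{\hat F})=\operatorname{tr}Q-\log\det(1+Q)+\langle u,(1+Q)^{-1}u\rangle/\nu\le\|Q\|^2+2\|u\|^2/\nu .$$

Pinsker's inequality gives

$$\int|q_F-q_{\hat F}|\le4\|Q\|+2\nu^{-1/2}\|u\|,$$

and this bound is trivial when $\|Q\|>\frac12$. By Lemma 1.2 and (4.3),

$$P(\hat p\ne p^\circ)\le C(K^{2s+4}/N)^{1/2}+C/N\le C\rho .$$

When $\hat p=p^\circ$ and $\|p^\circ\|\le C$, we have $|\hat F\hat p'-Fp^{\circ\prime}|\le C\xi$. The probability over $\omega_0$ that $\hat J\ne J^\circ$ is then at most $C\xi\rho^{-1/2}$, and $E'\xi\rho^{-1/2}\le C\rho$.

Outside an event of probability $C\rho$, both samples therefore use $p^\circ$ and $J^\circ$. The term $Fp^\circ/J^\circ$ of (4.5) cancels in $T(Y)-T(X)$, and (4.7) gives $d_N\le C\rho_N$. q.e.d.

4.4. *Proof of Theorem 3.1*(iii). Take $K=N^{1/(4s+4)}$, so that $\rho=N^{-s/(2s+2)}$. From the first sample compute the minimizer $\hat p=p_0+(1+Q)^{-1}u$ of $\Lambda_{\hat F}$ and the number $\hat J=\max(\rho^{1/2},\hat F\hat p')$. Set

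$$D=U(Y;\hat p,\hat J)-U(X;\hat p,\hat J).$$

By (4.3), outside an event of probability $C\rho$ we have $\|Q\|\le\frac12$ and $\|u\|,\xi\le\rho^{1/2}$. Then (4.6) holds, and the middle term of (4.5) is at most

$$C\|u\|\,\|(F_m-F)e\|+C|(F_m-F)(p_0-\psi)|+C\rho^{1/2}|F_m\psi|$$

in absolute value. The last two summands satisfy (4.7). For the first, the inequality $\min(1,x^2)\le|x|$ and the Schwarz inequality give the bound

$$CN^{1/2}(K^3/N)^{1/2}(K/N)^{1/2}=C\rho.$$

The same estimates apply to $Y$, and $F\hat p/\hat J$ cancels. Hence $d_N\le C\rho$. q.e.d.

**5. The lower bound.**

5.1. *A family close to the normal.* Let $K=\lceil m^{1/(6s+4)}\rceil$. Choose a smooth $u_1$ supported in $(0,1)$ with $\int u_1=0$ and $\int u_1^2=1$, and put $u_2=u_1'/(\int u_1'^2)^{1/2}$. Let $b(x)$ be the vector with the $2K$ components

$$b_{ji}(x)=(K/\varphi(x))^{1/2}u_i(Kx-j),\qquad 0\le j<K,\quad i=1,2.$$

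Write $h_v=v\cdot b$, and consider the densities

$$f_\theta=\varphi\exp\{h_\theta-\Omega(\theta)\},\qquad\theta\in\Theta=(-a,a)^{2K},\qquad a=\kappa K^{-s-3/2}.$$

We have $|h_\theta^{(i)}|\le C\kappa K^{i-s-1}$ for $i\le s+1$. Thus $f_\theta/\varphi=1+O(K^{-2})$ uniformly, the score is $\psi_\theta=x-h_\theta'$, and $F_\theta\in\mathfrak F(s,M)$ for a small constant $\kappa$, which we now fix.

The $b_{ji}$ are orthonormal in $L^2(\varphi)$, and $\int b_{ji}\varphi=O(K^{-3/2})$ because $\int u_i=0$. Hence

$$|F_\theta h_v|\le C|v|/K,\qquad\sup|h_v|\le CK^{1/2}|v|,\qquad F_\theta h_v'^2\le CK^2|v|^2.\tag{5.1}$$

The eigenvalues of $\Omega''=\operatorname{Cov}_\theta(b)$ therefore lie in $[1-\eta,1+\eta]$, where $\eta=CK^{-2}$.

The derivative of $I_\theta=1-F_\theta h_\theta''$ in the direction $w$ is

$$-F_\theta[h_w(\psi_\theta^2-\psi_\theta')]-\operatorname{Cov}_\theta(h_\theta'',h_w)=O(|w|).\tag{5.2}$$

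Put $g_\theta=\psi_\theta/I_\theta$ and $L_\theta(X)=F_mg_\theta$. Define a differential form on $\Theta$ by

$$\alpha_\theta(v)=\operatorname{Cov}_\theta(g_\theta,h_v)=F_\theta h_v'/I_\theta .$$

Let $v^\perp$ be obtained from $v$ by replacing each pair $(v_{j1},v_{j2})$ with $(-v_{j2},v_{j1})$.

LEMMA 5.1. (i) *If the square $\{\theta_0+xv+yv^\perp:0\le x,y\le H\}$ lies in $\Theta$, then the integral of $\alpha$ around its boundary satisfies $|\oint\alpha|\ge cKH^2|v|^2$.*

(ii) *Let $\theta$ and $\theta'=\theta+v$ lie in $\Theta$, and integrate $\alpha$ along the segment joining them. Then*

$$\Big|L_\theta(X)-L_{\theta'}(X)-\int_\theta^{\theta'}\alpha\Big|\le CK|v|^2+C|v|\,\Xi_\theta(X),$$

*where $\Xi_\theta$ does not depend on $v$ and $E_\theta\Xi_\theta^2\le CK^3/m$.*

PROOF. (i) Since $|\alpha_\theta(v)|\le C|v|$, relations (5.1) and (5.2) give

$$\partial_w\alpha_\theta(v)=I_\theta^{-1}\int h_v'h_w\varphi+O(|v||w|).$$

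In $h_v'h_w-h_w'h_v$ the terms containing $\varphi'$ cancel. For $w=v^\perp$ we obtain

$$\partial_w\alpha_\theta(v)-\partial_v\alpha_\theta(w)=2KI_\theta^{-1}|v|^2\int u_1'u_2+O(|v|^2)\ge cK|v|^2.$$

Now apply Green's theorem.

(ii) Since $F_\theta g_\theta=F_{\theta'}g_{\theta'}=0$,

$$L_\theta-L_{\theta'}=(F_m-F_\theta)(g_\theta-g_{\theta'})+\int_0^1\operatorname{Cov}_{\theta+yv}(g_{\theta'},h_v)\,dy.$$

The function

$$g_\theta-g_{\theta'}=\psi_\theta(I_\theta^{-1}-I_{\theta'}^{-1})+h_v'/I_{\theta'}$$

has $L^2$ norm at most $CK|v|$, and the same bound holds with $\theta+yv$ in place of $\theta$. Replacing $g_{\theta'}$ by $g_{\theta+yv}$ in the integral therefore changes it by at most $CK|v|^2$. The first term is at most $C|v|\Xi_\theta$ in absolute value, with $\Xi_\theta=|F_m\psi_\theta|+|(F_m-F_\theta)b'|$. The moment bound follows from (5.1). q.e.d.

5.2. *Two draws from the posterior.* Give $\theta$ the log-concave prior density

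$$\varpi(\theta)=\prod_{j,i}a^{-1}\cos^2(\pi\theta_{ji}/2a),\qquad\theta\in\Theta.$$

As in [12], this density is chosen because it changes little under translation. Its score $\gamma=\nabla\log\varpi$ satisfies

$$E(\gamma\cdot y)^2=\pi^2|y|^2/a^2.\tag{5.3}$$

Draw $\theta$ from $\varpi$, then $X$ from $F_\theta$, and then $\theta'$ from the posterior given $X$. Let $q(\theta,\theta')$ be the joint density of the two parameters. Let $\mathfrak n$ be the centered normal density on $\mathbb R^{2K}$ whose covariance is $2/[m(1+\eta)]$ times the identity.

LEMMA 5.2. *Let $\theta,\theta'\in\Theta$ and $\mu=(\theta+\theta')/2$. If $|\gamma(\mu)|^2\le m$, then*

$$q(\theta,\theta')\ge\frac{\varpi(\theta)\varpi(\theta')}{2\varpi(\mu)}\,\mathfrak n(\theta'-\theta).$$

PROOF. Let $p_\theta$ be the density of $X$, and let $\bar p=\int p_\theta\,\varpi(\theta)\,d\theta$. Then $q=\varpi(\theta)\varpi(\theta')\int p_\theta p_{\theta'}/\bar p$. The upper bound on $\Omega''$ gives

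$$p_\theta p_{\theta'}\ge p_\mu^2\exp\{-m(1+\eta)|\theta'-\theta|^2/4\}.$$

Put $S=m^{1/2}(F_m-F_\mu)b$ and $w=m^{-1/2}\gamma(\mu)$, so that $|w|\le1$. Log-concavity of $\varpi$ and the lower bound on $\Omega''$ give

$$\frac{\bar p}{p_\mu}\le\varpi(\mu)\int\exp\Big\{m^{1/2}y\cdot(S+w)-\frac{m(1-\eta)|y|^2}2\Big\}dy=\varpi(\mu)\Big[\frac{2\pi}{m(1-\eta)}\Big]^K\exp\frac{|S+w|^2}{2(1-\eta)}.$$

Since $K\eta\to0$ and $e^{-1/4}>\frac12$, it remains to show that

$$E_\mu\exp\Big\{-\frac{|S+w|^2}{2(1-\eta)}\Big\}\ge2^{-K}(e^{-1/4}-o(1)).\tag{5.4}$$

The left side equals $Ee^{iZ\cdot(S+w)}$, where $Z$ is an independent centered normal vector whose covariance is $(1-\eta)^{-1}$ times the identity. For $|y|^2\le20K$, (5.1) shows that $h_y$ has third absolute central moment at most $CK^2$. Uniformly in such $y$, therefore,

$$E_\mu e^{iy\cdot S}=\exp\{-|y|^2/2+O(K\eta+K^2m^{-1/2})\}=e^{-|y|^2/2}(1+o(1)).$$

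The chi-squared tail bound gives $P(|Z|^2>20K)\le(9e^{-8})^K=o(2^{-K})$. Direct integration gives, uniformly for $|w|\le1$,

$$Ee^{iZ\cdot w-|Z|^2/2}=2^{-K}(e^{-|w|^2/4}+o(1)).$$

The case $w=0$ of this formula shows that the factor $1+o(1)$ above contributes only $o(2^{-K})$. This proves (5.4). q.e.d.

5.3. *Proof of Theorem 3.1*(ii). Let $D=T_2(Y;\omega)-T_1(X;\omega)$, and suppose that $d_N(D,F_\theta)\le r$ for all $\theta\in\Theta$. Generate $Y$ by applying $F_\theta^{-1}$ to independent uniform variables. By Fubini's theorem we can fix these variables and $\omega$ so that the nonrandom function $t(\theta)=T_2(Y)-L_\theta(Y)$ satisfies

$$\int E_\theta\min\{1,m[T_1(X)-L_\theta(X)-t(\theta)]^2\}\,\varpi(\theta)\,d\theta\le r.\tag{5.5}$$

Define the discrepancy

$$\delta(\theta,\theta')=t(\theta')-t(\theta)-\int_\theta^{\theta'}\alpha .$$

The pairs $(\theta,X)$ and $(\theta',X)$ of Section 5.2 have the same distribution. Apply (5.5) to each and subtract, which removes $T_1(X)$. Lemma 5.1(ii) then gives

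$$\iint_{m|\theta'-\theta|^2\le6K}\min(1,m\delta^2)\,q\;d\theta\,d\theta'\le8r+CK^4/m.\tag{5.6}$$

We now build a closed path whose steps are controlled by (5.6). Let $H=\lceil\kappa'K^{2s}\rceil$, where $\kappa'$ is a small constant. Draw $\theta_0$ from $\varpi$ and, independently, $v$ from $\mathfrak n$. Traverse the boundary of the square of Lemma 5.1(i) in $4H$ steps, each equal to $\pm v$ or $\pm v^\perp$. Let $\mathcal G$ be the event that

(a) $K\le m|v|^2\le6K$;

(b) $\varpi\ge\varpi(\theta_0)/2$ at the other three corners;

(c) $H(|\gamma(\theta_0)\cdot v|+|\gamma(\theta_0)\cdot v^\perp|)\le1$;

(d) $|\gamma|^2\le m$ at the midpoint of every step.

By log-concavity, (b) and (c) imply that the square lies in $\Theta$ and that on the whole square

$$\varpi(\theta_0)/2\le\varpi\le3\varpi(\theta_0).\tag{5.7}$$

The lower bound uses only (b).

We claim that $P(\mathcal G)\ge\frac12$. The probability of (a) tends to one. For fixed $y$, (5.3) gives

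$$P\{\varpi(\theta_0+y)<\varpi(\theta_0)/2\}\le\int|\varpi(\cdot+y)-\varpi|\le\pi|y|/a.$$

Together with Markov's inequality and (5.3), this shows that (b) or (c) fails with probability at most $CH(K/m)^{1/2}/a\le C\kappa'$. Next, condition on $v$ and use the lower bound in (5.7). The probability that (b) holds and (d) fails is at most

$$4H\cdot2E|\gamma|^2/m\le CHK/(a^2m)\le CK^{-2s}.$$

The claim follows on fixing $\kappa'$ small enough.

The increments of $t$ around the path sum to zero, so the $4H$ discrepancies sum to $-\oint\alpha$. On $\mathcal G$, Lemma 5.1(i) and (a) give $|\oint\alpha|\ge cK^2H^2/m$. Either some step has $m\delta^2\ge1$, or no term below is truncated and the Schwarz inequality applies. Thus on $\mathcal G$

$$\sum_{\text{steps}}\min(1,m\delta^2)\ge\min\Big\{1,\frac m{4H}\Big(\oint\alpha\Big)^2\Big\}\ge\min\{1,cK^4H^3/m\}\ge c.\tag{5.8}$$

The endpoints $(\theta,\theta')$ of a given step are the image of $(\theta_0,v)$ under a linear map of determinant $\pm1$, and $\mathfrak n(\theta'-\theta)=\mathfrak n(v)$. On $\mathcal G$, (5.7) and Lemma 5.2 give

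$$\varpi(\theta_0)\,\mathfrak n(v)\le24\,q(\theta,\theta').$$

Take expectations over $\mathcal G$ in (5.8) and apply (5.6) to each step. The result is

$$c\le96H(8r+CK^4/m).$$

Since $HK^4/m=O(K^{-4s})$, we conclude that $r\ge c/H\ge c\rho_N$. q.e.d.

5.4. *Concluding remarks.* The seed cannot be omitted from Theorem 3.1(i). To see this, keep $K$ large but fixed, and fix a square with $\oint\alpha\ne0$. Suppose that a nonrandomized compatible estimate had $\sup_\theta d_N(D,F_\theta)\to0$. There would then be constants $t(\theta)$ with $T(X)=t(\theta)+L_\theta(X)+o_P(m^{-1/2})$ under $F_\theta$, uniformly in $\theta$. Divide the boundary into $O(m^{1/2})$ steps of length at most $m^{-1/2}$. The laws of $X$ at the two ends of a step are contiguous, so Lemma 5.1(ii) makes every discrepancy $o(m^{-1/2})$, uniformly. Summing over the steps would give $\oint\alpha=0$.

Our results concern limiting distributions and error probabilities. They do not assert convergence of second moments, since on rare occasions the two samples choose different score functions. The estimates of Sections 2 and 4 are different. The first is efficient at each distribution of Models II and III, with no rate claimed. The second uses the value of $s$ and attains the optimal rate uniformly over $\mathfrak F(s,M)$ in Model II.
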